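# Vernier embeddings and the shot cost of classifying halfspaces with quantum kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shot cost of a quantum kernel classifier is usually bounded through its margin, and the choice between the inversion (GATES) test and the SWAP test then contributes a factor of four. We ask how far the cost can fall when the embedding is optimized as well. One embedding must serve all halfspaces in the unit ball of fixed dimension $d\ge2$. The classifier thresholds a weighted sum of non-adaptive shots, and it may fail with probability at most $\delta$ at any point whose distance from the boundary is at least $\Delta$. For a fixed positive depolarizing rate and small $\delta$, the optimal cost with the SWAP test is $\Theta(\Delta^{-\min\{d-1,2\}}\log\frac1\delta)$, and the margin bound cannot guarantee less for either circuit. We construct a *vernier embedding* for which the GATES test needs only $O(\Delta^{-(d-1)/2}\log\frac1\delta)$ shots. In two and three dimensions this halves the best exponent that the margin bound gives for any kernel. At positive depolarizing rate, we prove that $\min\{(d-1)/2,2\}$ is the optimal GATES exponent among classifiers whose reliability follows from one Chernoff bound common to all points. For $d\le3$ and $n$ qubits, this restriction can be dropped at the price of a factor $n$, provided $\delta\le2^{-Cn}$.

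## I. Introduction

A quantum kernel method maps each datapoint to a quantum state and compares datapoints through the fidelities of their states [2, 3]. These fidelities are available only through measurement. The label assigned to a point is therefore random, and each repetition of the circuit that makes it less random has to be paid for.

Shastry, Jayakumar, Patel and Bhattacharyya [1] proposed to count the shots needed for a *reliable* label, rather than for a precise kernel. They showed that a classifier with coefficients $\beta$ and margin $\gamma$ fails with probability at most $\delta$ once each kernel entry receives

$$N\ \ge\ \frac{\mathsf c^2\|\beta\|_2^2}{2\gamma^2}\log\frac1\delta \tag{1}$$

shots. The circuit factor $\mathsf c$ equals 1 for the GATES test and 2 for the SWAP test. Their ShofaR programs retrain $\beta$ to make this requirement small. They also argue that a good choice of kernel keeps $\gamma$ from becoming small.

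Here we study how much the choice of kernel can achieve. An embedding tailored to one labeling can simply encode the label. As in the theory of margin complexity [5], we therefore require one embedding to serve a family of tasks, and we take the family of halfspaces. We find the limit of Eq. (1) over all embeddings. We then show that in dimensions two to four the GATES test passes this limit by a polynomial factor.

### A. Problem Setup

1. The data space $\mathcal X$ is the closed unit ball of $\mathbb R^d$, with $d\ge2$ fixed. Given a gap $\Delta>0$, we choose an embedding on any finite number $n\ge1$ of qubits.

2. A halfspace $h=(\mathbf u,\tau)$, with $\|\mathbf u\|=1$ and $|\tau|\le1$, is then revealed. It assigns the label $y=\operatorname{sgn}(\mathbf u\cdot\mathbf x-\tau)$. We choose support vectors, coefficients and shot counts, with no charge for training.

3. The classifier must be reliable at every point of
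$$\mathcal X_h=\{\mathbf x\in\mathcal X:\ |\mathbf u\cdot\mathbf x-\tau|\ge\Delta\}.$$
Its cost is the total number $T$ of shots per classified point. In the notation of Ref. [1], $T=m_{\rm sv}N$.

As in Ref. [1], the label is the sign of an affine function of the kernel estimates. Our lower bounds concern such classifiers only.

### B. Contributions

*Assumption A: the device is ideal, or has a fixed depolarizing rate $\lambda<1$.*

1. Theorem 1(a) shows that Eq. (1) cannot guarantee fewer than order $\Delta^{-\min\{d-1,2\}}\log\frac1\delta$ shots, for any embedding and any coefficients.

2. Theorem 2, our main construction, gives a GATES classifier with $O(\Delta^{-(d-1)/2}\log\frac1\delta)$ shots on $\frac{d-1}2\log_2\frac1\Delta+O(1)$ qubits.

*Assumption B: the fixed depolarizing rate is positive.*

3. Theorem 1(b) extends the first lower bound to every reliable SWAP classifier with small $\delta$. For $d\le4$, the cost ratio of the two circuits is thus unbounded, even when each is given its best embedding.

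4. Theorem 3 gives the matching GATES lower bound in every dimension for *certified* classifiers, whose reliability follows from a common Chernoff bound. Corollary 2 shows that, for these classifiers, the gap between the circuits is never more than quadratic.

5. Theorem 4 needs no certificate. For $d\le3$ and $\delta\le2^{-Cn}$, it matches Theorem 2 up to a factor $n$.

| | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|:-:|:-:|:-:|:-:|
| Guaranteed by Eq. (1), either circuit | 1 | 2 | 2 | 2 |
| SWAP, any reliable classifier | 1 | 2 | 2 | 2 |
| **GATES, certified classifiers** | **1/2** | **1** | **3/2** | **2** |

**Table I.** The exponent $e$ in the optimal cost $\Theta(\Delta^{-e}\log\frac1\delta)$, for the best embedding and the worst halfspace. Assumption B holds, and $\Delta$ and $\delta$ are small.

### C. Datasets

The upper bounds hold on all of $\mathcal X_h$. Replacing $\delta$ by $\delta/M$ gives a joint guarantee on any $M$ of its points. The lower bounds already hold on a finite dataset lying on two parallel hyperplanes, and they carry over to any family of tasks that contains the halfspaces. These tasks are classically easy, and we make no claim of quantum advantage.

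## II. Preliminaries

*Notation:* We write
$$\alpha=\frac{d-1}2,\qquad \alpha_1=\min\{\alpha,1\},\qquad \alpha_2=\min\{\alpha,2\},\qquad L=\log\frac1\delta,$$
where $0<\delta\le1/2$. We put $\mathrm e(t)=e^{2\pi\mathrm it}$. Matrices carry the Hilbert–Schmidt norm. The positive constants $c,C$, and those in asymptotic notation, depend only on $d$ and $\lambda$ and may change from line to line. Throughout, $\Delta$ is smaller than such a constant.

We use three standard facts.

**Fact 1** (Fourier slices [6]). Let $\rho$ be bounded, Borel and compactly supported on $\mathbb R^d$. The Fourier transform of $R_{\mathbf u}(t)=\int_{\mathbf u\cdot\mathbf x=t}\rho$ in the variable $t$ is $\widehat R_{\mathbf u}(\xi)=\widehat\rho(\xi\mathbf u)$.

**Fact 2** (Maximal inequality [7]). For $f\in\ell^2(\mathbb Z)$, let $f^*(j)=\sup_{k\ge0}\frac1{2k+1}\sum_{|l|\le k}|f(j+l)|$. Then $\|f^*\|_2\le C\|f\|_2$.

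**Fact 3.** Let $Y$ be a linear combination of independent Bernoulli variables, each of variance at least $v$, where $0<v\le1/4$. Then $\operatorname{Prob}(Y\le\mathbb EY)\ge v/7$.

A proof of Fact 3 is included in the Appendix.

### A. Quantum Embedding Kernels

An embedding is a Borel map $\mathbf x\mapsto|\phi(\mathbf x)\rangle$ into the unit vectors of $\mathbb C^{2^n}$. For a unit vector $|z\rangle$, called a *support state*, let
$$K(\mathbf x,z)=|\langle z|\phi(\mathbf x)\rangle|^2.$$
Our lower bounds allow arbitrary support states. Our upper bounds use only embedded datapoints $|z\rangle=|\phi(\mathbf x')\rangle$.

One shot returns 1 with probability

$$p(\mathbf x,z)=\nu+(1-\nu)\big[(1-\lambda)K(\mathbf x,z)+\lambda2^{-n}\big]=p_0+\chi K(\mathbf x,z). \tag{2}$$

Here $\lambda\in[0,1)$ is the depolarizing rate and $\nu\in[0,\frac12]$ is a background rate. The GATES test has $\nu=0$ and the SWAP test has $\nu=1/2$. Intermediate values describe a GATES test with false positives. Note that $\chi=(1-\nu)(1-\lambda)\in[c,1]$ and $p\le1-\lambda/4$.

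### B. Stochastic Kernel Classifiers

**Definition 1.** A *$T$-shot classifier* consists of support states $z_1,\dots,z_T$, which may repeat, weights $a\in\mathbb R^T$ and a bias $b$. It outputs the sign of
$$S(\mathbf x)=\sum_{j=1}^Ta_jX_j+b,$$
where the $X_j$ are independent Bernoulli variables with means $p_j=p(\mathbf x,z_j)$. We write $g(\mathbf x)=\mathbb ES(\mathbf x)$.

Any kernel expansion $g=\sum_i\beta_iK(\cdot,z_i)+b'$ is realized by giving $z_i$ some number $N_i$ of shots, each of weight $\beta_i/(\chi N_i)$. The contribution of $p_0$ is absorbed into the bias.

## III. Guarantees against Sampling Noise

**Definition 2.** Over a labeled set $\mathcal D$, a classifier is

1. **reliable** if $\operatorname{Prob}(yS(\mathbf x)\le0)\le\delta$ at every point;
2. **certified** if there is one $t>0$ such that $\mathbb Ee^{-tyS(\mathbf x)}\le\delta$ at every point;
3. **margin-certified** if there is $\gamma>0$ such that $yg(\mathbf x)\ge\gamma$ at every point and $\|a\|_2^2\le2\gamma^2/L$.

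On an ideal device with $N$ shots per entry, $\|a\|_2^2=\mathsf c^2\|\beta\|_2^2/N$, so the third condition is Eq. (1). It is also what the ShofaR constraint enforces on training points whose slack is below one.

**Remark 1.** Margin-certified classifiers are certified, and certified classifiers are reliable.

*Proof.* Hoeffding's lemma gives $\mathbb Ee^{-tyS}\le\exp(-t\gamma+t^2\|a\|_2^2/8)$. Take $t=4\gamma/\|a\|_2^2$. The second claim is Markov's inequality. ∎

The second condition is the Bernstein approximation of a chance constraint [8], with a common parameter $t$. It uses the exact distribution of the shots.

**Remark 2.** For every $\nu$, there are margin-certified classifiers over $\mathcal X_h$ with $O(\Delta^{-2}L)$ shots.

*Proof.* Take $|\phi(\mathbf x)\rangle=2^{-1/2}\big(1,\mathbf x,\sqrt{1-\|\mathbf x\|^2}\big)$. Then $K(\mathbf x,\phi(\mathbf u))-K(\mathbf x,\phi(-\mathbf u))=\mathbf u\cdot\mathbf x$, so two support vectors give margin $\Delta$. ∎

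## IV. Limits of the Margin Bound

All our lower bounds come from two nearby slices of the ball that no support state distinguishes well.

**Lemma 1 (Two close slices).** For every embedding there are a halfspace $h$ and finitely supported probability measures $\mu_\pm$ on $\{\mathbf x\in\mathcal X:\mathbf u\cdot\mathbf x-\tau=\pm\Delta\}$ with the following property. For every support state $z$, the averages $\bar K_\pm=\mathbb E_{\mu_\pm}K(\mathbf x,z)$ satisfy

$$|\bar K_+-\bar K_-|\le\eta:=C\Delta^{\alpha_1}, \tag{3}$$

$$\Big(\sqrt{\bar K_+}-\sqrt{\bar K_-}\Big)^2\le C\Delta^{\alpha_2}. \tag{4}$$

The constants do not depend on the embedding or on $n$. We denote the union of the two supports, labeled by $h$, by $\mathcal D_\phi\subset\mathcal X_h$.

**Theorem 1.** For every embedding, the bound
$$T\ge c\,\Delta^{-\min\{d-1,2\}}L$$
holds for

(a) every classifier that is margin-certified over $\mathcal D_\phi$, for any $\nu$;

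(b) every SWAP classifier that is reliable over $\mathcal D_\phi$, provided $\lambda>0$ and $\delta\le c$.

The proofs are in the Appendix. By Eq. (3), any kernel expansion with margin $\gamma$ on $\mathcal D_\phi$ obeys

$$\gamma/\|\beta\|_1\le C\Delta^{\alpha_1}. \tag{5}$$

From three dimensions on, no kernel therefore improves the normalized margin of Remark 2 by more than a constant.

*Relation to previous work.* Estimates of the type (3) are classical. They are closely related to lower bounds for the discrepancy of halfspaces [9] and to Lafforgue's estimate for circle averages on the sphere [10]. Daniely, Linial and Shalev-Shwartz [11] used two parallel slices to limit arbitrary kernels in high dimension. Gavinsky, Kempe and de Wolf [12] tied the cost of repeated SWAP tests to the best achievable margin. We regard Theorem 1 as the baseline that these ideas give in the present model. The new results are the construction that goes below this baseline and the bounds that match the construction.

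## V. The Vernier Embedding

A GATES shot has little variance when the kernel is small. Small kernel values also carry little signal, and they are usually a sign of a poor embedding [4]. To profit from them, we need kernel values of size $\Delta^\alpha$ that change by a constant *factor* across the gap, everywhere along the boundary.

### A. A single frequency

Choose an axis $i$ with $|u_i|$ maximal. Negating the classifier exchanges the labels, so we may assume $u_i>0$. Put

$$s(\mathbf x)=\frac{\mathbf u\cdot\mathbf x-\tau}{u_i}=x_i+\mathbf v\cdot\mathbf x'+v_0,\qquad\|\mathbf v\|_\infty\le1, \tag{6}$$

where $\mathbf x'$ lists the other $d-1$ coordinates. On $\mathcal X_h$ we have $\Delta\le ys\le2\sqrt d$.

We want a kernel that oscillates in $s$ with period about $\Delta$. Storing $\mathbf x'$ to precision $\Delta$ takes $\Delta^{-(d-1)}$ basis states, and a support state spread over all of them has overlap $\Delta^{d-1}$ with each. Instead we store two short residues in two branches of a superposition. Their interference recovers the fine scale through the identity behind a vernier caliper,

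$$\frac1q-\frac1{q+1}=\frac1{q(q+1)}. \tag{7}$$

**Lemma 2 (Vernier block).** Fix an axis $i$, a frequency $\omega>0$ and a tolerance $0<\epsilon\le1$. There are unit vectors $|\psi(\mathbf x)\rangle\in\mathbb C^D$, with
$$D\le C\big((1+\omega)/\epsilon^2\big)^\alpha,$$
and a finite set $\mathcal Z$ of unit vectors with the following property. For every $s$ of the form (6), there are $z^\pm\in\mathcal Z$ such that, for all $\mathbf x\in\mathcal X$,
$$|\langle z^\pm|\psi(\mathbf x)\rangle|^2=\frac{1\pm r(\mathbf x)}D,\qquad|r(\mathbf x)-\sin2\pi\omega s(\mathbf x)|\le\epsilon.$$

*Proof.* Set
$$C_1=6\pi d,\qquad R=\frac{C_1(1+\omega)}\epsilon,\qquad q=\Big\lceil\sqrt{C_1R/\epsilon}\Big\rceil,\qquad Q=q(q+1).$$
The basis consists of $|0,\mathbf k\rangle$ for $\mathbf k\in\mathbb Z_q^{d-1}$ and $|1,\mathbf k\rangle$ for $\mathbf k\in\mathbb Z_{q+1}^{d-1}$. Its size $D=q^{d-1}+(q+1)^{d-1}$ obeys the stated bound. With $\mathbf m=\lfloor R\mathbf x'\rfloor$, taken coordinatewise, define
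$$|\psi(\mathbf x)\rangle=\frac{\mathrm e(\omega x_i)\,|0,\mathbf m\bmod q\rangle+|1,\mathbf m\bmod(q+1)\rangle}{\sqrt2}.$$
For $\mathbf A\in\mathbb Z^{d-1}$ and $A_0\in\mathbb Z$, define
$$\langle z^\pm|=\frac1{\sqrt D}\left[\sum_{\mathbf k}\mathrm e\Big(\frac{\mathbf A\cdot\mathbf k}q+\frac{A_0}Q\Big)\langle0,\mathbf k|\ \pm\ \sum_{\mathbf k}\mathrm e\Big(\frac{\mathbf A\cdot\mathbf k}{q+1}\Big)\langle1,\mathbf k|\right].$$
These vectors depend on $\mathbf A$ and $A_0$ only modulo $Q$, so they form a finite set. By Eq. (7),
$$|\langle z^\pm|\psi(\mathbf x)\rangle|^2=\frac{1\pm\cos2\pi\theta}D,\qquad\theta=\omega x_i+\frac{\mathbf A\cdot\mathbf m+A_0}Q.$$
Choose $\mathbf A=\lfloor\omega Q\mathbf v/R\rfloor$ and $A_0=\lfloor Q(\omega v_0-\frac14)\rfloor$. In each coordinate,
$$\Big|\frac{A_lm_l}Q-\omega v_lx'_l\Big|\le\frac{R+1}Q+\frac\omega R\le\frac{3\epsilon}{C_1}.$$
Rounding $A_0$ adds at most $1/Q\le\epsilon/C_1$. Hence $|\theta-(\omega s-\frac14)|\le3d\epsilon/C_1=\epsilon/2\pi$, and $r=\cos2\pi\theta$ has the required property. ∎

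Interference between a state supported on two basis vectors and a flat phase state is familiar from the Hidden Matching problem [14]. Modular arithmetic has long been used to represent threshold functions [15]. The point of Lemma 2 is that each branch needs only the square root of the full modulus.

### B. Combining the scales

One frequency determines the sign of $s$ only near the boundary. We therefore take a direct sum of blocks over $O(\log\frac1\Delta)$ frequencies. The coarser blocks are geometrically smaller, so the finest scale dominates the cost.

**Theorem 2 (Vernier embedding).** There is an embedding on $n=\alpha\log_2\frac1\Delta+O(1)$ qubits, depending only on $d$ and $\Delta$, with the following property. For every $\lambda\in[0,1)$, every $\nu$ and $\delta$, and every halfspace $h$, some classifier is certified over $\mathcal X_h$ and uses
$$T\le C\big(\Delta^{-\alpha}+\nu\Delta^{-2\alpha}\big)L$$
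shots. It has $O(\log\frac1\Delta)$ distinct support states, all of them embedded datapoints. With $C\Delta^{-2\alpha}L$ shots it can be made margin-certified.

The proof is in the Appendix. For half-planes, the GATES test thus needs $O(\Delta^{-1/2}L)$ shots. By Theorem 1(a), no argument through Eq. (1) can guarantee fewer than $c\Delta^{-1}L$.

## VI. Lower Bounds for the GATES Test

For a GATES shot, the relevant distance between the slices is the Hellinger-type quantity in Eq. (4). We bound it through positivity. A nonnegative function with a small second derivative must have a small slope wherever its value is small. This is Glaeser's inequality [13], and the proof of Lemma 1 uses a discrete form of it. Second differences are the highest that this argument uses, and the exponent saturates at $\alpha=2$, that is, at $d=5$.

### A. Certified classifiers

**Theorem 3.** Let $\lambda>0$. For every $n$-qubit embedding, a classifier that is certified over $\mathcal D_\phi$ has
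$$T\ge c\big(\Delta^{-\alpha_2}+(\nu+2^{-n})\Delta^{-2\alpha_1}\big)L.$$

The proof uses the known link between exponential risks of affine tests and Hellinger distances (see, e.g., Ref. [16]). Combining Theorems 2 and 3 with Remark 2 gives the following.

**Corollary 1.** Let $\lambda>0$, and consider certified classifiers, with the best embedding and the worst halfspace.

1. The GATES cost is $\Theta(\Delta^{-\min\{(d-1)/2,2\}}L)$.
2. For $d\in\{2,3\}$, the cost at background rate $\nu$ is $\Theta\big((\Delta^{-\alpha}+\nu\Delta^{-2\alpha})L\big)$.
3. For $d\in\{2,3\}$, attaining the GATES cost up to a constant factor requires $n\ge\alpha\log_2\frac1\Delta-O(1)$ qubits.

For $d\le3$, the full saving therefore survives false positives exactly when their rate is $O(\Delta^\alpha)$. It is also the largest saving possible for certified classifiers on any task.

**Corollary 2.** Let $\lambda>0$. Take any embedding and any dataset containing both labels. If a certified GATES classifier uses $T$ shots, then some margin-certified SWAP classifier uses $T'$ shots, where $T'/L\le C(T/L)^2$.

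### B. Classifiers without a certificate

A reliable classifier might need very different Chernoff parameters at different points. The next bound allows this.

**Theorem 4.** Let $\lambda>0$. For every $n$-qubit embedding and every $\delta\le2^{-Cn}$, a GATES classifier that is reliable over $\mathcal D_\phi$ has
$$T\ge c\,\Delta^{-\alpha_1}L/n.$$

When $n=O(\log\frac1\Delta)$, as in Theorem 2, the hypothesis asks only that $\delta$ be polynomially small in $\Delta$.

### C. Benchmarks in literature

The shot analyses known to us keep the kernel fixed. Refs. [18, 19, 21] study the cost of training and the allocation of training shots. The variance ratio $(1+K)/K$ of the two circuits follows from formulas in Ref. [1], and its divergence as $K\to0$ is noted in Ref. [20]. That observation leaves open whether the gap remains after the embedding is optimized.

For inference, Gil-Fuster *et al.* [17] estimate a kernel expansion to precision $\gamma$ with $O(\|\beta\|_1/\gamma)$ coherent queries, and they prove this optimal in their access model. By Eq. (5), the value of this bound is at least of order $\Delta^{-\alpha_1}$ on some halfspace, for every embedding. For $d\le3$ and constant $\delta$, Theorem 2 reaches that order with independent shots and no amplitude estimation.

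## VII. Summary and Outlook

For halfspaces in dimensions two to four, the margin bound of Ref. [1] can be improved polynomially, even after it has been optimized over all kernels. On a device with positive depolarizing rate, the improvement is available to the GATES test and not to the SWAP test. For certified classifiers on such a device, we have determined the optimal GATES cost up to constants in every fixed dimension $d\ge2$. Several questions remain.

*Removing the certificate.* We have no lower bound for uncertified GATES classifiers at constant $\delta$. For $d\ge4$, Theorem 4 gives only the exponent 1. Does Table I hold for all reliable classifiers?

*Practical versions.* Our constants are very large. The support vectors lie in small designated cells, which a training set would have to contain. It would be useful to obtain the same exponents with a smooth embedding and a small random training set.

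*Possible extensions.* Curved boundaries, such as circles of unknown center and radius, may have different exponents. Equation (7) splits a bilinear phase into two equal parts, and we do not know an analogue for the phase associated with a circle.

## Appendix: Proofs

### Proof of Fact 3

Let $Z=Y-\mathbb EY$ have variance $\sigma^2$, which we may assume positive. A centered Bernoulli variable of variance $v_j\ge v$ has fourth moment at most $v_j\le v_j^2/v$. Thus $\mathbb EZ^4\le(3+1/v)\sigma^4$. The Hölder and Cauchy–Schwarz inequalities give
$$\frac{\sigma^6}{\mathbb EZ^4}\le(\mathbb E|Z|)^2=4\big(\mathbb E\max\{-Z,0\}\big)^2\le4\sigma^2\operatorname{Prob}(Z\le0).$$
Hence $\operatorname{Prob}(Z\le0)\ge v/(12v+4)\ge v/7$. ∎

### Proof of Lemma 1

*Step 1: smoothness of slices.* Let $\rho(\mathbf x)=|\phi(\mathbf x)\rangle\langle\phi(\mathbf x)|$ on $\mathcal X$, and let $\rho=0$ elsewhere. The matrix $R_{\mathbf u}(t)$ of Fact 1 is positive semidefinite for every real $t$. Its trace is the slice volume $m(t)$, which equals $m(0)(1-t^2)^\alpha$ for $|t|\le1$.

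Since $\|\rho\|=1$ on $\mathcal X$, Plancherel's theorem in polar coordinates gives
$$\int_{S^{d-1}}\int_{\mathbb R}|\xi|^{2\alpha}\,\|\widehat R_{\mathbf u}(\xi)\|^2\,d\xi\,d\mathbf u\le C.$$
Also $\|\widehat\rho\|\le\operatorname{vol}\mathcal X$. The same bound therefore holds with $\alpha_1$ or $\alpha_2$ in place of $\alpha$. Define
$$E_1(\mathbf u,t)=\|R_{\mathbf u}(t+2\Delta)-R_{\mathbf u}(t)\|,$$
$$E_2(\mathbf u,t)=\|R_{\mathbf u}(t+2\Delta)-2R_{\mathbf u}(t)+R_{\mathbf u}(t-2\Delta)\|.$$
For $k=1,2$, the $k$th difference has a Fourier multiplier of modulus $|e^{2\mathrm i\xi\Delta}-1|^k\le C|\xi\Delta|^{\alpha_k}$. Hence $\iint E_k^2\le C\Delta^{2\alpha_k}$.

Next let
$$E^*(\mathbf u,t)=\sup_{k\ge0}\frac1{2k+1}\sum_{|l|\le k}E_2(\mathbf u,t+2l\Delta).$$
Applying Fact 2 on each coset $t+2\Delta\mathbb Z$ gives $\iint(E^*)^2\le C\Delta^{2\alpha_2}$. The function $(E_1/\Delta^{\alpha_1})^2+(E^*/\Delta^{\alpha_2})^2$ thus has bounded integral over $S^{d-1}\times[-\frac14,\frac14]$. We can fix a point $(\mathbf u,t)$ of this set at which
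$$E_1\le C\Delta^{\alpha_1},\qquad E^*\le A:=C\Delta^{\alpha_2}.$$
This choice does not depend on any support state.

*Step 2: positivity.* Fix $z$, and let $f(l)=\langle z|R_{\mathbf u}(t+2l\Delta)|z\rangle\ge0$ for $l\in\mathbb Z$. Put $H=f(1)-f(0)$, so that $|H|\le E_1$. Write $f''(l)=f(l+1)-2f(l)+f(l-1)$, and note that $|f''(l)|\le E_2(\mathbf u,t+2l\Delta)$. For $k\ge1$,
$$f(k)=f(0)+kH+\sum_{l=1}^{k-1}(k-l)f''(l),$$
$$f(-k)=f(0)-kH+\sum_{l=0}^{k-1}(k-l)f''(-l).$$
Each sum has modulus at most $k(2k+1)A\le3k^2A$. Both left sides are nonnegative, so $|H|\le f(0)/k+3kA$. Taking $k=1+\lfloor\sqrt{f(0)/A}\rfloor$ yields
$$|H|\le4\sqrt{Af(0)}+3A.$$
If $f(0)\ge A$, then $|\sqrt{f(1)}-\sqrt{f(0)}|\le|H|/\sqrt{f(0)}\le7\sqrt A$. Otherwise, $|\sqrt{f(1)}-\sqrt{f(0)}|\le\sqrt{|H|}\le\sqrt{7A}$.

*Step 3: normalization.* Take $\tau=t+\Delta$, and first let $\mu_\pm$ be uniform on the two slices. Then $\bar K_-=f(0)/m(t)$ and $\bar K_+=f(1)/m(t+2\Delta)$. The functions $1/m$ and $1/\sqrt m$ are bounded and Lipschitz on $[-\frac12,\frac12]$, and $f\le m(0)$. Therefore
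$$|\bar K_+-\bar K_-|\le C(E_1+\Delta),\qquad\Big|\sqrt{\bar K_+}-\sqrt{\bar K_-}\Big|\le C(\sqrt A+\Delta).$$
Since $\alpha_1\le1$ and $\alpha_2\le2$, Eqs. (3) and (4) follow.

Finally, the mean of a bounded random vector in finite dimension lies in the convex hull of its values. We may thus replace $\mu_\pm$ by finitely supported measures with the same means $\mathbb E_{\mu_\pm}\rho$. ∎

### Proof of Theorem 1

Equations (2) and (3) give

$$\mathbb E_{\mu_+}g-\mathbb E_{\mu_-}g\le\eta\|a\|_1. \tag{A1}$$

So some $\mathbf x\in\mathcal D_\phi$ has $yg(\mathbf x)\le\eta\|a\|_1/2$.

(a) At this point, $\gamma^2\le\eta^2T\|a\|_2^2/4\le\eta^2T\gamma^2/(2L)$. Hence $T\ge2L/\eta^2$.

(b) For the SWAP test, $\frac12\le p_j\le1-\frac\lambda4$. Since $\Delta$ is small, we have $\eta\le\lambda/8$. At the same point $\mathbf x$, consider the modified probabilities
$$p_j'=p_j-y\operatorname{sgn}(a_j)\,\eta\ \in\ \big[\tfrac\lambda8,1-\tfrac\lambda8\big].$$
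Under them, $yS$ has nonpositive mean. By Fact 3, the event $yS\le0$ then has probability at least $\lambda/112$. The Cauchy–Schwarz inequality, applied to the likelihood ratio, gives
$$\Big(\frac\lambda{112}\Big)^2\le\operatorname{Prob}(yS\le0)\prod_j\Big(1+\frac{\eta^2}{p_j(1-p_j)}\Big)\le\delta\,e^{8T\eta^2/\lambda}.$$
For $\delta\le(\lambda/112)^4$, this implies $T\ge\lambda L/(16\eta^2)$. ∎

### Proof of Theorem 2

Write $W=\Delta^{-\alpha}$ and $B=2^{20}$.

*Step 1: a short sine sum.* Fix a sine polynomial $F(\theta)=\sum_{j=1}^Jf_j\sin j\theta$ such that
$$|F|\le1,\qquad F\ge0\ \text{ on }\big[0,\tfrac\pi2\big],\qquad F\ge\tfrac12\ \text{ on }\big[\tfrac\pi{2B},\tfrac\pi2\big].$$
One choice is $\int_0^{\sin\theta}(1-t^2)^{J'}dt\big/\int_0^1(1-t^2)^{J'}dt$, for a sufficiently large absolute integer $J'$. Let $k_*=\lfloor\log_B(2\sqrt d/\Delta)\rfloor$, and define the odd function
$$G(s)=\sum_{k=0}^{k_*}4^kF\Big(\frac{\pi s}{2B^{k+1}\Delta}\Big)=\sum_{k,j}4^kf_j\sin2\pi\omega_{kj}s,\qquad\omega_{kj}=\frac j{4B^{k+1}\Delta}.$$
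For $\Delta\le s\le2\sqrt d$, put $l=\lfloor\log_B(s/\Delta)\rfloor$. Level $k=l$ contributes at least $4^l/2$. The levels $k>l$ are nonnegative, and the levels $k<l$ contribute at least $-(4^l-1)/3$ in total. Hence $G(s)\ge1/2$.

*Step 2: the blocks.* For each axis $i$ and each pair $(k,j)$, take the block $\psi_{ikj}$ of Lemma 2 with frequency $\omega_{kj}$ and tolerance $\epsilon_k=8^{-k-1}/\|f\|_1$. This tolerance is less than 1 because $\|f\|_1\ge1/2$.

Since $B^k\Delta\le2\sqrt d$, we have $1+\omega_{kj}\le C/(B^k\Delta)$. Using $\alpha\ge1/2$, the block dimension satisfies
$$D_{kj}\le CW(64/B)^{k\alpha}\le CW\,128^{-k}.$$
Let $w_k=w_02^{-k}$, normalized by $dJ\sum_kw_k=1$, and set
$$|\phi_0(\mathbf x)\rangle=\bigoplus_{i,k,j}\sqrt{w_k}\,|\psi_{ikj}(\mathbf x)\rangle.$$
The total dimension is $O(W)$.

*Step 3: support states as datapoints.* Add one basis vector $|\star\rangle$. Let $\mathcal B$ be the ball of radius $\Delta/2$ about the origin. Divide it into finitely many cells of positive volume: one for each vector $z$ in the set $\mathcal Z$ of each block, and one more. Embed the cell of $z$ as $|\tilde z\rangle=(|z\rangle+|\star\rangle)/\sqrt2$, and the last cell as $|\star\rangle$. Outside $\mathcal B$, put $\phi=\phi_0$.

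Take the least $n$ for which $2^n$ is at least $W$ and at least the total dimension. Then $n=\log_2W+O(1)$ and

$$Wp_0\le1+\nu W. \tag{A2}$$

*Step 4: the exact classifier.* Given $h$, use the blocks of the axis in Eq. (6), with the vectors $z^\pm_{kj}$ of Lemma 2. For $\mathbf x\notin\mathcal B$, we have $K(\mathbf x,\star)=0$ and
$$K(\mathbf x,\tilde z_{kj}^\pm)=\kappa_{kj}\big(1\pm r_{kj}(\mathbf x)\big),\qquad\kappa_{kj}=\frac{w_k}{2D_{kj}}\ge\frac{c\,64^k}W.$$
All points of $\mathcal B\cap\mathcal X_h$ have the same label $y_0$, since $\mathcal B$ has diameter less than $2\Delta$. If there are no such points, put $y_0=1$. Define
$$g(\mathbf x)=\sum_{k,j}\beta_{kj}\big[K(\mathbf x,\tilde z_{kj}^+)-K(\mathbf x,\tilde z_{kj}^-)\big]+y_0\beta_\star K(\mathbf x,\star),$$
$$\beta_{kj}=\frac{4^kf_j}{2\kappa_{kj}},\qquad\beta_\star=2W+2\sum_{k,j}|\beta_{kj}|.$$
These coefficients obey

$$|\beta_{kj}|\le CW16^{-k},\qquad\beta_{kj}^2\kappa_{kj}\le CW4^{-k},\qquad\beta_\star\le CW. \tag{A3}$$

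On $\mathcal X_h\setminus\mathcal B$, we have $|g-G(s)|\le\sum_k4^k\|f\|_1\epsilon_k\le1/4$, so $yg\ge1/4$. On $\mathcal X_h\cap\mathcal B$, we have $K(\mathbf x,\star)\ge1/2$, so $yg\ge W$.

*Step 5: the shots.* For a parameter $\Lambda>0$, give $\lceil\Lambda W2^{-k}\rceil$ shots to each of $\tilde z_{kj}^\pm$ and $\lceil\Lambda W\rceil$ shots to $\star$. Realize $g$ as described after Definition 1. Then $T\le C(\Lambda W+k_*+1)$, and Eq. (A3) gives
$$\|a\|_\infty\le C/\Lambda,\qquad\|a\|_2^2\le CW/\Lambda.$$
The choice $\Lambda=CWL$, with $C$ large enough, makes the classifier margin-certified with $\gamma=1/4$. This proves the last claim of the theorem.

For the main claim, let $V(\mathbf x)=\sum_la_l^2p_l$, summed over all shots. Outside $\mathcal B$, a shot on $\tilde z_{kj}^\pm$ has $p\le p_0+2\kappa_{kj}$, and a shot on $\star$ has $p=p_0$. By Eqs. (A2) and (A3),
$$V\le p_0\|a\|_2^2+C\sum_{k,j}\frac{\beta_{kj}^2\kappa_{kj}}{\Lambda W2^{-k}}\le\frac{C(1+\nu W)}\Lambda.$$
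Inside $\mathcal B$, we have $V\le\|a\|_2^2\le CW/\Lambda$. Comparing with the two margins of Step 4, we find a constant $C_2\ge1$ such that, on all of $\mathcal X_h$,
$$\|a\|_\infty\le\frac{C_2}\Lambda,\qquad V(\mathbf x)\le\frac{C_2(1+\nu W)}\Lambda\,yg(\mathbf x).$$

Take $t=8L$ and $\Lambda=2C_2(1+\nu W)t$. Then $t\|a\|_\infty\le1$ and $tV\le yg/2$. For $|v|\le1$, a Bernoulli variable of mean $p$ satisfies $\mathbb Ee^{vX}\le\exp(pv+pv^2)$. Therefore
$$\mathbb Ee^{-tyS}\le e^{-tyg+t^2V}\le e^{-tyg/2}\le e^{-t/8}=\delta.$$
The number of shots is at most $C(W+\nu W^2)L$. ∎

### Proof of Theorem 3

Rescale the weights and the bias so that $t=1$. Put $P=1-\lambda/4$ and $\ell(a)=\log(1-P+Pe^a)$. The function $p\mapsto\log(1-p+pe^a)$ is concave and vanishes at 0, so it is at least $(p/P)\ell(a)$ on $[0,P]$. The certificate therefore gives, at every datapoint,
$$-L\ \ge\ -yb+\frac1P\sum_jp(\mathbf x,z_j)\,\ell(-ya_j).$$
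Average over $\mu_+$ and over $\mu_-$, and add. The bias cancels, leaving
$$2PL\le\sum_jI_j,\qquad I_j=-\pi_j^+\ell(-a_j)-\pi_j^-\ell(a_j),$$
where $\pi_j^\pm=p_0+\chi\bar K_\pm(z_j)$.

We bound one term and drop its index. By symmetry, assume $a\ge0$. The number $s=-\ell(-a)$ satisfies $0\le s\le\min\{a,\log(4/\lambda)\}$. Consequently,
$$\ell(a)-s=\log\big(1+P(1-P)(e^a+e^{-a}-2)\big)\ge\log\big(1+P(1-P)s^2\big)\ge cs^2.$$
It follows that $I\le(\pi^+-\pi^-)s-c\pi^-s^2$.

If $\pi^+\ge4\pi^-$, then $I\le\pi^+\log(4/\lambda)$ and $\pi^+\le4(\sqrt{\pi^+}-\sqrt{\pi^-})^2$. Otherwise, maximizing over $s$ gives
$$I\le\frac{(\pi^+-\pi^-)^2}{4c\pi^-}\le\frac9{4c}\big(\sqrt{\pi^+}-\sqrt{\pi^-}\big)^2.$$
Summing over the shots, we obtain

$$L\le C\sum_{j=1}^T\Big(\sqrt{\pi_j^+}-\sqrt{\pi_j^-}\Big)^2. \tag{A4}$$

Since $p_0\ge0$ and $\chi\le1$, each term is at most $\big(\sqrt{\bar K_+}-\sqrt{\bar K_-}\big)^2\le C\Delta^{\alpha_2}$, by Eq. (4). Each term is also at most $\eta^2/(4p_0)$, by Eq. (3). As $p_0\ge c(\nu+2^{-n})$, the two resulting bounds on $T$ prove the theorem. ∎

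### Proof of Corollary 2

The derivation of Eq. (A4) applies to any finitely supported measures $\mu_\pm$ on the two classes. Each term on its right side is at most $|\bar K_+(z_j)-\bar K_-(z_j)|$. The convex hulls of the vectors $(K(\mathbf x,z_j))_{j\le T}$ over the two classes are therefore at $\ell_1$ distance at least $cL$. In particular, $T\ge cL$.

The separation theorem now gives $\beta\in[-1,1]^T$ and a bias with margin $\gamma=cL/2$. With $N$ SWAP shots per entry, $\|a\|_2^2\le T/(\chi^2N)$. This is at most $2\gamma^2/L$ for $N=\lceil CT/L\rceil$. The total number of shots is $TN=O(T^2/L)$. ∎

### Proof of Theorem 4

For the GATES test, $p_0=\lambda2^{-n}\le p_j\le1-\lambda/2$. Let $A_+$ and $A_-$ be the sums of $|a_j|$ over the positive and the negative weights. By Eq. (A1), either $\mathbb E_{\mu_+}g\le\eta A_-$ or $-\mathbb E_{\mu_-}g\le\eta A_+$. Hence some $\mathbf x\in\mathcal D_\phi$ satisfies
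$$yg(\mathbf x)\le\eta\sum_{j\in\mathcal J}|a_j|,\qquad\mathcal J=\{j:ya_j<0\}.$$

Since $\Delta$ is small, $\eta\le\lambda/2$, and so $k=\lceil2\eta|\mathcal J|/\lambda\rceil\le|\mathcal J|$. Condition on the $k$ shots in $\mathcal J$ with the largest $|a_j|$ all returning 1. This event has probability at least $p_0^k$. These shots carry at least a fraction $2\eta/\lambda$ of $\sum_{j\in\mathcal J}|a_j|$, and each has $1-p_j\ge\lambda/2$. The conditional mean of $yS$ is therefore nonpositive.

Every remaining shot has variance at least $p_0/2$. By Fact 3,
$$\delta\ge\operatorname{Prob}(yS\le0)\ge p_0^{k+1}/14.$$
Taking logarithms gives
$$L\le\Big(\frac{2\eta T}\lambda+2\Big)\log\frac{2^n}\lambda+\log14\le C_3\,n(\eta T+1)$$
for a constant $C_3$. If $L\ge2C_3n$, then $T\ge L/(2C_3n\eta)$, as claimed. ∎
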